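# Adaptive basket liquidation under general preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study basket liquidation over an infinite horizon in the multi-asset Almgren model with driftless Bachelier prices. Schöneborn (2016) proved a separation theorem for smooth power-law impact costs and smooth utility functions with risk aversion bounded away from zero and infinity. We show that separation requires neither smoothness nor expected utility. For convex power-law costs, every admissible strategy that stops once the basket is empty is first-order stochastically dominated by a random time change of the mean-variance optimal strategy, which may use additional randomness. For every concave, nondecreasing, non-affine utility function on the real line, we compute a critical basket size above which the value is $-\infty$ and below which the reduced value function is finite and smooth. Below this size, a unique optimal feedback strategy exists under the Inada conditions. No strategy minimizes conditional value-at-risk. Finally, for at least two assets and smooth superlinear costs with positive definite Hessian, separation holds for all covariance matrices if and only if costs follow a power law.

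Keywords: basket liquidation, separation theorem, stochastic dominance, utility maximization, conditional value-at-risk

JEL codes: G11, G12, C61

## 1 Introduction

A broker who unwinds a basket must decide which portfolios to pass through and how fast to move. The first decision has as many dimensions as there are assets, so it matters whether it has to be made anew for each client. Schöneborn (2016) showed that it does not, provided that impact costs are smooth and scale like a power law, and that clients have $C^6$ utility functions with absolute risk aversion bounded away from zero and infinity. Such clients all follow the mean-variance optimal path, at individual speeds. These assumptions exclude shortfall criteria, risk measures and non-concave preferences. For several assets, they also exclude square-root impact applied asset by asset. In this paper we determine how far the separation theorem extends.

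We obtain three results. First, separation is a property of the market. For convex power-law costs, moving along the mean-variance path is first-order stochastically dominant among admissible strategies that stop at the zero portfolio, if additional randomization is allowed (Theorem 5.1). Second, we treat all concave, nondecreasing, non-affine utility functions on $\mathbb R$ (Theorem 5.2). Their value is finite below an explicit critical basket size and $-\infty$ above it. Below this size, the equation for the trading speed holds classically even if the utility function has kinks, and an optimal strategy exists under the Inada conditions. Third, for at least two assets and smooth superlinear costs with positive definite Hessian, the power law is necessary for separation to hold for all covariance matrices (Theorem 6.1).

The proofs rest on measuring time by accumulated variance. In this clock, price risk is a standard Brownian motion whatever the investor holds. A pathwise inequality then shows that the mean-variance path achieves any given progress at the lowest cost. What remains is a control problem in two variables, whose concavity makes its HJB equation locally uniformly parabolic.

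The market model goes back to Almgren and Chriss (2001) and Almgren (2003). Schied and Schöneborn (2009) solved the utility problem for one asset, linear impact and bounded risk aversion. Schied, Schöneborn, and Tehranchi (2010) showed that investors with constant absolute risk aversion (CARA) liquidate baskets deterministically; we use their change of measure in Section A.6. Lazgham (2015) proved existence for finite horizons and bounded risk aversion by weak compactness, a method that we also use. Min, Moallemi, and Maglaras (2022) computed the minimal conditional value-at-risk (CVaR) for one asset and linear impact, and left open whether their candidate strategy is admissible. We show that their infimum is not attained. Two further ideas are borrowed. Our pathwise inequality is a form of the Jacobi-Maupertuis principle (Arnold (1989)). Comparing wealth distributions after changing the driving Brownian motion is the device by which Khanna and Kulldorff (1999) extended the mutual fund theorem to non-concave preferences.

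Sections 2 and 3 set up the model and the objective, and Section 4 describes the mean-variance path. Section 5 contains the separation theorems and Section 6 the converse. The proofs are collected in Appendix A.

## 2 Market model

An investor holds $X_0\in\mathbb R^n$ shares and sells at rate $\xi_t$, so that $X_t=X_0-\int_0^t\xi_s\,ds$. Transaction prices are
$$P_t=\tilde P_0+\sigma B_t+\Gamma(X_t-X_0)-\mathrm{TempImp}(\xi_t),$$
where $B$ is an $n$-dimensional Brownian motion, $\Gamma$ is symmetric and $\Sigma:=\sigma\sigma^\top$ is positive definite. We write
$$R(x):=x^\top\Sigma x,\qquad f(\xi):=\xi^\top\mathrm{TempImp}(\xi).$$

Except in Sections 6 and A.6, we make the following assumption.

**Assumption 2.1.** The function $f:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, and it vanishes exactly at $0$. For some $\alpha>0$,
$$f(r\xi)=r^{\alpha+1}f(\xi)\quad\text{for all }r>0,\ \xi\in\mathbb R^n.\tag{1}$$

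No differentiability is required, so $f(\xi)=\sum_i\lambda_i|\xi_i|^{3/2}$ with $\lambda_i>0$ is covered. The value $+\infty$ can encode constraints such as a ban on purchases. We use the exponents
$$p:=\alpha+1,\qquad\beta:=\frac{\alpha}{\alpha+1},\qquad\gamma:=2+\frac1\alpha=\frac{1+\beta}{\beta}.$$

## 3 The liquidation objective

A strategy is a locally integrable, progressively measurable process $\xi$ on a filtered probability space that satisfies the usual conditions and on which $B$ is a Brownian motion. The space may depend on the strategy. The investor's cash plus the value of the remaining position, net of its permanent impact, is
$$M_t=M_0+N_t-C_t,\qquad N_t:=\int_0^tX_s^\top\sigma\,dB_s,\qquad C_t:=\int_0^tf(\xi_s)\,ds.\tag{2}$$
Here $M_0$ is the initial cash plus $\tilde P_0^\top X_0-\frac12X_0^\top\Gamma X_0$.

We call $\xi$ *admissible* if $C_\infty<\infty$ a.s. and $N$ is bounded from below by a uniformly integrable martingale. This rules out doubling strategies. It includes all strategies of Schöneborn (2016), for which $N$ is bounded in $L^2$.

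For admissible $\xi$, the process $N$ is a supermartingale on $[0,\infty]$. Hence $M_\infty$ exists and $\int_0^\infty R(X_t)\,dt<\infty$. For every stopping time $\theta$ and every concave nondecreasing $u:\mathbb R\to\mathbb R$,
$$N_\theta\ge\mathbb E[N_\infty|\mathcal F_\theta],\qquad\mathbb E[N_\theta]\le0,\qquad u(M_\theta)\ge\mathbb E[u(M_\infty)|\mathcal F_\theta].\tag{3}$$

Let $T_0:=\inf\{t:X_t=0\}\le\infty$. A strategy is *closing* if $X_t=0$ for all $t\ge T_0$. By (3), an investor with concave utility loses nothing by using closing strategies. For other investors, the restriction excludes opening a new position after the liquidation is complete.

Investors rank strategies by the law of $M_\infty$. For an expected utility maximizer, the value function is
$$v(X_0,M_0):=\sup_{\xi\text{ admissible}}\mathbb E[u(M_\infty)].$$

## 4 The mean-variance path

For deterministic $\xi$, let
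$$J(\xi):=\int_0^\infty\Big(f(\xi_t)+\tfrac12R(X_t)\Big)dt,\qquad\bar v(X_0):=\inf_\xi J(\xi).\tag{4}$$
We regard $\bar v(X_0)$ as the size of the basket and assume $0<\bar v(X_0)<\infty$. If $f$ is finite, this just means $X_0\ne0$.

**Theorem 4.1.** *Problem (4) has a unique minimizer $\bar\xi$. Its portfolio $\bar X$ is Lipschitz continuous and stays at zero from its first zero $\bar T\le\infty$ on. Moreover,*
$$f(\bar\xi_t)=\frac{R(\bar X_t)}{2\alpha}\ \text{ a.e.},\qquad\bar y(t):=\bar v(\bar X_t)=\frac1{2\beta}\int_t^\infty R(\bar X_s)\,ds.\tag{5}$$

For smooth $f$, this is essentially Theorem 4.1 of Schöneborn (2016).

We call a closing strategy *tracking* if $X_t=\bar X_{S_t}$ for $t<T_0$, where $S_t=\int_0^ta_s\,ds$ for a progressively measurable *relative speed* $a\ge0$. By (1) and (5), a tracking strategy satisfies
$$d\bar v(X_t)=-\frac{a_t}{2\beta}R(X_t)\,dt,\qquad dC_t=\frac{a_t^p}{2\alpha}R(X_t)\,dt,\qquad d\langle N\rangle_t=R(X_t)\,dt.\tag{6}$$
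Apart from $\alpha$, the market enters these equations only through the common factor $R(X_t)$.

## 5 Separation for general preferences

**Theorem 5.1.** *Let Assumption 2.1 hold and let $0<\bar v(X_0)<\infty$.*

*(a) For every admissible closing strategy $\xi$ there is an admissible tracking strategy $\xi'$ with*
$$M'_\infty\ge M_\infty\quad\text{a.s.}$$
*It is defined on an extension of the probability space, with its own filtration and Brownian motion. It can be chosen so that $\mathbb P(M'_\infty>M_\infty)>0$ unless $\xi$ is itself tracking.*

*(b) The set of laws of $M_\infty-M_0$ under admissible tracking strategies depends on $n$, $\Sigma$, $f$ and $X_0$ only through $\alpha$ and $\bar v(X_0)$.*

Consider any preference over laws that respects first-order stochastic dominance, such as a quantile, a prospect theory value or a monotone law-invariant risk measure. By (a), its optimization over closing strategies can be restricted to tracking strategies. If the preference is strictly monotone, every optimizer is tracking. By (b), the remaining problem is equivalent to the liquidation of a single asset.

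The dominating strategy need not be adapted to the filtration generated by its own Brownian motion. For concave utility, the next theorem shows that optimal strategies need no such randomization.

Given a utility function $u$, define
$$\lambda:=\limsup_{x\to\infty}\frac{\log(1+|u(-x)|)}{x^{\gamma}}\in[0,\infty],\qquad Y^*:=\frac{\beta^\beta}{(1+\beta)^{1+\beta}}\,\lambda^{-\beta}\in[0,\infty],\tag{7}$$
and let $D:=(0,Y^*)\times\mathbb R$.

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $u:\mathbb R\to\mathbb R$ be concave, nondecreasing and not affine. There is a function $w$, depending only on $u$ and $\alpha$, such that $w(0,\cdot)=u$ and $v(X_0,M_0)=w(\bar v(X_0),M_0)$ whenever $\bar v(X_0)<\infty$.*

*(a) $w(Y,M)$ is finite for $Y<Y^*$ and equals $-\infty$ for $Y>Y^*$.*

*(b) Let $Y^*>0$. Then $w$ is continuous on $[0,Y^*)\times\mathbb R$ and $C^\infty$ on $D$. On $D$ we have $w_M>0>w_{MM}$ and*
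$$w_Y=-w_M^{1-\beta}(-w_{MM})^\beta.\tag{8}$$
*The function $\tilde a:=(-w_{MM}/w_M)^{1/p}$ solves*
$$(\tilde a^{\alpha+1})_Y=(\tilde a^\alpha)_{MM}-(\tilde a^{2\alpha+1})_M.\tag{9}$$
*If $u$ is differentiable at $m_1<m_2$ and $u'(m_2)>0$, then*
$$\lim_{Y\downarrow0}\int_{m_1}^{m_2}\tilde a(Y,M)^{\alpha+1}\,dM=\log\frac{u'(m_1)}{u'(m_2)}.\tag{10}$$

*In the remaining statements, let $0<\bar v(X_0)<Y^*$.*

*(c) Every optimal strategy is tracking, with relative speed*
$$a_t=\tilde a(\bar v(X_t),M_t).\tag{11}$$
*There is at most one optimal strategy, and it is adapted to the filtration generated by $B$.*

*(d) An optimal strategy exists if the Inada conditions $u'(-\infty)=\infty$ and $u'(+\infty)=0$ hold for the one-sided derivatives.*

*(e) No optimal strategy exists if $u$ is affine on a half-line $(-\infty,\hat m]$.*

Equation (9) is Equation (16) of Schöneborn (2016) in divergence form, and (10) is a weak form of the initial condition used there. Under the assumptions of that paper, $Y^*=\infty$, the Inada conditions hold, and our solution coincides with the one found there (Remark A.11).

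Theorem 5.2 also provides a smooth optimal feedback for the quadratic shortfall $u(M)=-(M^-)^2$. For linear impact and $u(M)=-\exp((M^-)^3)$, it gives $Y^*=2/(3\sqrt3)$. In this last example every deterministic strategy has expected utility $-\infty$, because its proceeds are Gaussian.

We do not decide the boundary case $Y=Y^*$, or existence for utility functions covered by neither (d) nor (e). We also do not claim that (9) and (10) determine $\tilde a$ uniquely for every $u$.

For $q\in(0,1)$, recall that $\mathrm{CVaR}_q(L)=\min_{c\in\mathbb R}\big(c+q^{-1}\mathbb E[(L-c)^+]\big)$ (Rockafellar and Uryasev (2002)).

**Corollary 5.3.** *Let Assumption 2.1 hold, and let $0<\bar v(X_0)<\infty$ and $q\in(0,1)$. There is a finite constant $c_{\alpha,q}$, depending only on $\alpha$ and $q$, such that*
$$\inf_{\xi\text{ admissible}}\mathrm{CVaR}_q(M_0-M_\infty)=c_{\alpha,q}\,\bar v(X_0)^{\frac{\alpha+1}{2\alpha+1}}.$$
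*The infimum is not attained. For one asset and linear impact, it is not attained in the smaller class of Min, Moallemi, and Maglaras (2022) either.*

Their class consists of the $B$-adapted strategies with $|X|$ below a fixed bound, $\mathbb E[\langle N\rangle_\infty]<\infty$ and $\mathbb E[C_\infty^2]<\infty$.

## 6 Necessity of the scaling property

Schöneborn (2016) motivates (1) by considering uncorrelated assets whose impacts are power laws with different exponents. The next theorem shows that (1) is necessary without presupposing any functional form.

**Theorem 6.1.** *Let $n\ge2$. Let $f:\mathbb R^n\to[0,\infty)$ be $C^1$ with $f(0)=0$ and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. On $\mathbb R^n\setminus\{0\}$, let $f$ be positive and $C^2$ with positive definite Hessian. Then every CARA investor, $u(M)=-e^{-AM}$ with $A>0$, has a unique optimal strategy, and this strategy is deterministic. The following are equivalent.*

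*(i) $f$ satisfies (1) for some $\alpha>0$.*

*(ii) For every positive definite $\Sigma$ and every $X_0$, the set of nonzero portfolios held by the optimal CARA investor does not depend on $A$.*

Together with Theorem 5.1, this gives a dichotomy for such cost functions. Either one path serves all monotone preferences in every market, or in some market two CARA investors already disagree about the path.

## A Proof of results

We first prove the pathwise inequality and use it to reduce the problem to one dimension. We then study the reduced value function, its HJB equation and its optimizers. The last subsection proves the converse and is independent of the others. The letters $c,c_1,c_2$ denote positive constants that may change from line to line.

### A.1 Mean-variance strategies

Consider any path with $X_0\ne0$ and $J(\xi)<\infty$. For $t<T_0$, define
$$a_t:=\Big(\frac{2\alpha f(\xi_t)}{R(X_t)}\Big)^{1/p},\qquad S_t:=\int_0^ta_s\,ds,\qquad\Lambda_t:=\frac1{2\beta}\int_0^ta_sR(X_s)\,ds.\tag{12}$$

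**Lemma A.1.** *(a) $\Lambda_{T_0}\le J(\xi)$, with equality only if $a=1$ a.e.*

*(b) $X_t\to0$ as $t\uparrow T_0$, and $\bar v(x)\ge c|x|^{1+2\beta}$ for all $x$.*

*(c) There is a path $\tilde X$ with cost $\Lambda_{T_0}$ such that $\tilde X_{S_t}=X_t$ for $t<T_0$. For $s\le t<T_0$,*
$$\bar v(X_s)\le\bar v(X_t)+\Lambda_t-\Lambda_s,\qquad\bar v(X_s)\le\Lambda_{T_0}-\Lambda_s.\tag{13}$$

*Proof.* We have $f(\xi)=a^pR(X)/(2\alpha)$. Also $a^p+\alpha\ge pa$, with equality only for $a=1$. Hence $f(\xi)+\frac12R(X)\ge aR(X)/(2\beta)$, which gives (a).

The function $f$ is lower semicontinuous and positive on the unit sphere, so $f(\xi)\ge c|\xi|^p$. It follows that $aR(X)\ge c|\xi||X|^{2\beta}$. The total variation of $|X|^{1+2\beta}$ on $[0,T_0)$ is therefore at most $c_1J(\xi)$. Thus $|X_t|$ has a limit as $t\uparrow T_0$. If $T_0=\infty$, the limit is zero because $\int R(X)\,dt<\infty$. Hence $|X_0|^{1+2\beta}\le c_1J(\xi)$, and (b) follows.

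The rate $\xi$ vanishes wherever $a$ does. By a change of variables, $\tilde X_{S_t}:=X_t$ defines an absolutely continuous path with trading rate $\xi_t/a_t$ at time $S_t$. We extend it by zero if $S_{T_0}<\infty$. By (1), its running cost is $R(\tilde X)/(2\beta)$, so its cost between $S_s$ and $S_t$ is $\Lambda_t-\Lambda_s$. Following $\tilde X$ from $S_s$ to the end gives the second inequality in (13). Following it to $S_t$ and then continuing with a nearly optimal path gives the first. ∎

*Proof of Theorem 4.1.* A minimizing sequence is bounded in $L^p(\mathbb R_+)$. Along a subsequence, the rates converge weakly and the portfolios converge pointwise. By convexity and Fatou's lemma, the limit is a minimizer. The same argument with converging initial portfolios shows that $\bar v$ is lower semicontinuous, and hence Borel measurable.

Uniqueness follows from the strict convexity of $R$, and the minimizer clearly stays at zero after $\bar T$. By Lemma A.1, $\bar v(X_0)\le\Lambda_{\bar T}\le J(\bar\xi)=\bar v(X_0)$, so $a=1$ a.e. This is the first identity in (5), and it shows that $\bar\xi$ is bounded. The second identity follows because every tail of $\bar\xi$ is optimal. ∎

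### A.2 Reduction to one dimension

A *plan of size* $y>0$ consists of a one-dimensional Brownian motion $W$ and a progressively measurable process $b\ge0$ on some filtered probability space. Put
$$Y_s:=y-\frac1{2\beta}\int_0^sb_r\,dr,\qquad\zeta:=\inf\{s:Y_s=0\},\qquad K_s:=\frac1{2\alpha}\int_0^{s\wedge\zeta}b_r^p\,dr.$$
We require that $\zeta$ and $K_\zeta$ are a.s. finite, and that $W_{\cdot\wedge\zeta}$ is bounded from below by a uniformly integrable martingale. The *gain* of the plan is $G:=W_\zeta-K_\zeta$. The inequalities (3) also hold for $W_{\cdot\wedge\zeta}$ and for the wealth $m+W_{\cdot\wedge\zeta}-K$.

**Lemma A.2.** *Let $\xi$ be admissible, with a possibly random $\mathcal F_0$-measurable $X_0$, and let $y$ be a constant with $0<y\le\bar v(X_0)$. For $t<T_0$, put*
$$Y_t:=y\wedge\inf_{s\le t}\bar v(X_s).$$
*Then $Y>0$ on $[0,T_0)$ and $Y_t\to0$ as $t\uparrow T_0$. With $a$ as in (12), there is a progressively measurable $b$ such that*
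$$dY_t=-\frac{b_t}{2\beta}R(X_t)\,dt,\qquad0\le b\le a.\tag{14}$$
*On an extension of the probability space, there is a plan of size $y$ with*
$$G=M_{T_0}-M_0+\frac1{2\alpha}\int_0^{T_0}(a_t^p-b_t^p)R(X_t)\,dt.$$
*If $y=\bar v(X_0)$, then $a=b$ a.e. if and only if $\xi$, stopped at $T_0$, is tracking.*

*Proof.* Lemma A.1 applies to almost every path. By (13), the infimum may be taken over rational times, so $Y$ is adapted. Also by (13), $0\le Y_s-Y_t\le\Lambda_t-\Lambda_s$ for $s\le t$, which gives (14). Positivity of $Y$ follows from Lemma A.1(b), and $Y_t\to0$ follows from the second inequality in (13).

The clock $\tau_t:=\int_0^tR(X_s)\,ds$ is strictly increasing on $[0,T_0)$ and has a finite limit. By the Dambis-Dubins-Schwarz theorem (Revuz and Yor (1999), Chapter V), $N_{t\wedge T_0}=W_{\tau_{t\wedge T_0}}$ for a Brownian motion $W$ in an extension of the time-changed filtration. Read in this clock, $b$ defines a plan with $\zeta=\tau_{T_0}$. The lower bound on $W_{\cdot\wedge\zeta}$ follows by optional sampling. The formula for $G$ follows from $f(\xi)=a^pR(X)/(2\alpha)$.

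Let $y=\bar v(X_0)$. If $a=b$, then $\Lambda_{T_0}=\bar v(X_0)$. The path $\tilde X$ of Lemma A.1(c) is then optimal and equals $\bar X$, so $\xi$ is tracking up to $T_0$. The converse follows from (6). ∎

**Lemma A.3.** *For every plan of size $\bar v(X_0)$, an extension of its probability space carries an admissible tracking strategy with $M_\infty-M_0=G$.*

*Proof.* By (5), $\bar y$ is a $C^1$ bijection from $[0,\bar T)$ onto $(0,\bar v(X_0)]$ with negative derivative. For $s<\zeta$, put
$$x_s:=\bar X_{\bar y^{-1}(Y_s)},\qquad t(s):=\int_0^s\frac{dr}{R(x_r)}<\infty.$$
Let $T:=t(\zeta)\le\infty$. Let $\tau$ be the inverse of $t(\cdot)$ on $[0,T)$, and put $\tau_t:=\zeta$ for $t\ge T$. We work in the filtration time-changed by $\tau$.

Define $X_t:=x_{\tau_t}$ for $t<T$, and $X_t:=0$ afterwards. Then $\dot\tau=R(X)$. By (5), $S_t:=\bar y^{-1}(Y_{\tau_t})$ has derivative $b_{\tau_t}$. So $X$ follows $\bar X$ with relative speed $b_\tau$, and $C_\infty=K_\zeta<\infty$. Since $f\ge c|\cdot|^p$, the path $X$ is absolutely continuous across $T$ as well.

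The process $N_t:=W_{\tau_t}$ is a continuous local martingale with $d\langle N\rangle=R(X)\,dt$. It is bounded from below by a uniformly integrable martingale. Let $B'$ be an independent $n$-dimensional Brownian motion. Put $e_t:=\sigma^\top X_t/\sqrt{R(X_t)}$ for $t<T$ and $e_t:=0$ otherwise, and define
$$dB_t:=\mathbb 1_{\{t<T\}}\,e_t\,R(X_t)^{-1/2}\,dN_t+(I-e_te_t^\top)\,dB'_t.$$
By Lévy's theorem, $B$ is a Brownian motion, and $X^\top\sigma\,dB=dN$. ∎

*Proof of Theorem 5.1.* For (a), apply Lemma A.2 with $y=\bar v(X_0)$ and then Lemma A.3. The two lemmas also show that the set in (b) is the set of laws of gains of plans of size $\bar v(X_0)$. The definition of a plan involves only its size and $\alpha$. ∎

From now on, $u$ is as in Theorem 5.2. We define $w(0,\cdot):=u$ and
$$w(y,m):=\sup\{\mathbb E[u(m+G)]:\text{plans of size }y\}.$$
By (3) and Lemmas A.2 and A.3, $v(X_0,M_0)=w(\bar v(X_0),M_0)$ and $w\le u$.

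### A.3 Finiteness and concavity of the value function

Let $\kappa:=\beta(1+\beta)^{-\gamma}$. Then
$$Y^*=(\kappa/\lambda)^\beta=\frac{\lambda^{-\beta}}{\beta\gamma^{1+\beta}}.$$

**Lemma A.4.** *For $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ such that, for all $L>0$, every plan of size $y$ satisfies*
$$\mathbb P\Big(\min_{s\le\zeta}(W_s-K_s)\le-(1-\varepsilon)L\Big)\ge c_\varepsilon\exp\big(-(1+\varepsilon)\kappa L^\gamma y^{-1/\beta}\big).\tag{15}$$

*Proof.* Define
$$\vartheta_s:=\mathbb 1_{\{s<\zeta\}}\,\frac{b_s}{2\beta}\Big(\frac Ly-\frac{b_s^\alpha}p\Big)^+.$$
For $\ell>0$, the function $b\mapsto\frac b{4\beta}\big((\ell-b^\alpha/p)^+\big)^2$ has maximum $\kappa\ell^\gamma$, attained at $b^\alpha=\ell/(1+\beta)$. Since $\int_0^\zeta b_s\,ds=2\beta y$, we obtain
$$\tfrac12\int_0^\infty\vartheta_s^2\,ds\le I:=\kappa L^\gamma y^{-1/\beta}.$$
Hence $Z:=\exp\big(-\int\vartheta\,dW-\frac12\int\vartheta^2ds\big)$ is the density of a probability measure $\mathbb Q$, and $\mathbb E[Z^r]\le e^{r(r-1)I}$ for $r>1$.

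Under $\mathbb Q$, the process $\tilde W:=W+\int\vartheta\,ds$ is a Brownian motion. By the choice of $\vartheta$,
$$W_s-K_s\le\tilde W_s\ \text{ for }s\le\zeta,\qquad W_\zeta-K_\zeta\le\tilde W_\zeta-L.$$
With $\mathbb Q$-probability $\varepsilon/(1+\varepsilon)$, the process $\tilde W$ reaches $-L$ before $\varepsilon L$. In that case it either reaches $-L$ by time $\zeta$, or $\tilde W_\zeta<\varepsilon L$. Both possibilities imply the event $E$ in (15). Hölder's inequality gives
$$\frac\varepsilon{1+\varepsilon}\le\mathbb Q(E)\le e^{(r-1)I}\,\mathbb P(E)^{(r-1)/r}.$$
Take $r=1+\varepsilon$. ∎

Fix $m$ and a supergradient $z\ge0$ of $u$ at $m$. Put $g(x):=u(m)+z(x-m)-u(x)\ge0$. For a plan with wealth $M_s=m+W_s-K_s$ and any stopping time $\theta\le\zeta$, (3) gives
$$\mathbb E[u(M_\zeta)]\le u(m)-z\,\mathbb E[K_\zeta],\qquad\mathbb E[u(M_\zeta)]\le u(m)-\mathbb E[g(M_\theta)].\tag{16}$$

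*Proof of Theorem 5.2(a).* Let $y>Y^*$, so that $\lambda>\kappa y^{-1/\beta}$. Choose $\varepsilon$ with $(1-\varepsilon)^\gamma\lambda>(1+\varepsilon)\kappa y^{-1/\beta}$. In (16), stop when $M$ first reaches $m-(1-\varepsilon)L$, or at $\zeta$. By (15),
$$w(y,m)\le u(m)-c_\varepsilon\,g\big(m-(1-\varepsilon)L\big)\exp\big(-(1+\varepsilon)\kappa L^\gamma y^{-1/\beta}\big).$$
By the definition of $\lambda$, the right-hand side tends to $-\infty$ along a sequence $L\to\infty$.

Now let $0<y<Y^*$. Choose $\lambda'>\lambda$ and $\varepsilon>0$ such that
$$k(Y):=\big(\lambda'^{-\beta}-(1+\varepsilon)\beta\gamma^{1+\beta}Y\big)^{-1/\beta}$$
is well defined and finite on $[0,y]$. Then $k'=(1+\varepsilon)(\gamma k)^{1+\beta}$. Put $\rho(M):=\sqrt{1+M^2}$ and use the locally Lipschitz feedback
$$b:=\big(\gamma k(Y)\rho(M)^{\gamma-1}\big)^{1/p}\ge(\gamma\lambda')^{1/p}.$$
Let $\phi:=k(Y)\rho(M)^\gamma+cY$, so that $|\phi_M|\le b^p$. The drift of $e^{\phi(Y_s,M_s)}$ is
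$$e^\phi\Big(\frac{\phi_M^2+\phi_{MM}}2-\frac{b\phi_Y}{2\beta}-\frac{b^p\phi_M}{2\alpha}\Big)\le e^\phi\,\frac b{2\beta}\Big(b^{p(1+\beta)}+\frac{\beta\phi_{MM}}b-\phi_Y\Big).$$
Here $b^{p(1+\beta)}=(\gamma k)^{1+\beta}\rho^\gamma$ and $\beta\phi_{MM}/b\le c_1\rho^{\gamma-2}$, while $\phi_Y=(1+\varepsilon)(\gamma k)^{1+\beta}\rho^\gamma+c$. For large $c$, the drift is therefore nonpositive.

Thus $e^\phi$ is a nonnegative local supermartingale, and $M$ cannot explode before $Y$ reaches zero. The duration $\zeta$ is bounded because $b$ is bounded away from zero. We have obtained a plan with $\mathbb E[\exp(\lambda'\rho(M_\zeta)^\gamma)]<\infty$. Since $u\ge-c_2\exp(\lambda'\rho^\gamma)$, it follows that $w(y,m)>-\infty$. ∎

To exploit convexity, we use the *reference market* with $n=1$, $\sigma=1$ and $f(\xi)=|\xi|^p$. There $\Lambda$ is a constant multiple of $\int|\xi||X|^{2\beta}dt$. So $\bar v(x)=c_\alpha x^{1+2\beta}$ for $x\ge0$, with a constant $c_\alpha>0$. Tracking strategies are *selling*, meaning that $\xi\ge0$ and $X\ge0$. The value function of this market is
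$$V(x,m):=w(c_\alpha x^{1+2\beta},m).$$

**Lemma A.5.** *In the reference market, $V$ is the supremum over admissible selling strategies adapted to the filtration $(\mathcal F^B_t)$ of $B$. It is concave on $[0,\infty)\times\mathbb R$.*

*Proof.* Let $\xi$ be admissible and selling, with $\mathbb E[u(M_\infty)]>-\infty$. Since $u$ lies below a strictly increasing affine function, $\mathbb E[C_\infty]<\infty$. Let $\xi^\circ$ be the $\mathcal F^B$-optional projection of $\xi$. As $B$ is a Brownian motion in the larger filtration, $\xi^\circ_t=\mathbb E[\xi_t|\mathcal F^B_\infty]$ for a.e. $t$. Therefore
$$X^\circ_t=\mathbb E[X_t|\mathcal F^B_t]\in[0,x],\qquad C^\circ_\infty\le\mathbb E[C_\infty|\mathcal F^B_\infty],$$
$$N^\circ_t=\mathbb E[N_t|\mathcal F^B_t]\ge\mathbb E[N_\infty|\mathcal F^B_t].$$
So $\xi^\circ$ is admissible and $M^\circ_\infty\ge\mathbb E[M_\infty|\mathcal F^B_\infty]$. By Jensen's inequality, $\xi^\circ$ is at least as good as $\xi$.

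All $B$-adapted strategies can be placed on Wiener space. There, admissible selling strategies form a convex set, and $M_\infty$ is concave in $(x,m,\xi)$. Hence $V$ is concave. ∎

**Lemma A.6.** *Let $Y^*>0$. Then $w$ is continuous on $[0,Y^*)\times\mathbb R$, and $w<u$ on $D$. On each compact rectangle in $D$, the difference quotients of $w$ in $M$ and of $-w$ in $Y$ lie in some interval $[c_1,c_2]$ with $c_1>0$.*

*Proof.* A finite concave function is locally Lipschitz in the interior of its domain. Continuity at $x=0$ follows from
$$u(m)\ge V(x,m)\ge(1-x/x_1)\,u(m)+(x/x_1)\,V(x_1,m),\qquad0\le x\le x_1,$$
for small fixed $x_1>0$.

Fix $(y,m)\in D$. If $g(m-L)>0$ for some $L>0$, then (15) and (16) give $w(y,m)<u(m)$. Otherwise $z>0$ and $g(m+L)>0$ for some $L>0$, because $u$ is not affine. Suppose in this case that $w(y,m)=u(m)$. By (16), $\mathbb E[K_\zeta]\to0$ along a maximizing sequence of plans. Hölder's inequality gives $(2\beta y)^p\le2\alpha K_\zeta\zeta^\alpha$, so $\zeta\to\infty$ in probability. The probability that $M$ reaches $m+L$ before $\zeta$ therefore stays bounded away from zero. This contradicts the second inequality in (16). Hence $w<u$ on $D$.

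By monotone convergence, $w(y,m)\to\sup u$ as $m\to\infty$. Since $w(y,m)<\sup u$, the concave function $w(y,\cdot)$ has no maximum and is strictly increasing.

For $0<x_1<x_2$ and $m_1<m_2$, concavity now gives
$$\frac{V(x_1,m)-V(x_2,m)}{x_2-x_1}\ge\frac{u(m)-V(x_1,m)}{x_1}>0,$$
$$\frac{V(x,m_2)-V(x,m_1)}{m_2-m_1}\ge V(x,m_2+1)-V(x,m_2)>0.$$
These lower bounds are continuous, and so they are uniform on compact rectangles. ∎

### A.4 Smooth solution of the HJB equation

Throughout this subsection, $Y^*>0$.

**Lemma A.7.** *(a) Let $\xi$ be admissible and let $\theta$ be a stopping time. Let $U$ be $\mathcal F_\theta$-measurable, with $0<U\le\bar v(X_\theta)$ and $U<Y^*$ on $\{\theta<\infty\}$. Then*
$$\mathbb E[u(M_\infty)|\mathcal F_\theta]\le w(U,M_\theta)\quad\text{on }\{\theta<\infty\}.$$

*(b) For a constant $b\ge0$, let $Y_s=y-bs/(2\beta)$ and $M_s=m+W_s-b^ps/(2\alpha)$. Let $\theta$ be a bounded stopping time up to which $(Y,M)$ stays in a compact subset of $D$. Then $w(y,m)\ge\mathbb E[w(Y_\theta,M_\theta)]$.*

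*Proof.* (a) Fix rational $y>0$ and $m$. Let $E\in\mathcal F_\theta$ be a subset of $\{\theta<\infty,\ y\le\bar v(X_\theta),\ M_\theta\le m\}$ with positive probability. Under $\mathbb P(\cdot|E)$, the strategy after $\theta$ is admissible. By (3) and Lemma A.2, $\mathbb E[u(M_\infty)|E]\le w(y,m)$. So the conditional expectation is at most $w(y,m)$ a.s. on the whole of that set. Let $y\uparrow U$ and $m\downarrow M_\theta$, and use the continuity of $w$.

(b) Fix $\varepsilon>0$. Partition the compact set into finitely many Borel sets, and choose points $(y_j,m_j)\in D$ such that on the $j$th set
$$Y\le y_j,\qquad M\ge m_j,\qquad w(Y,M)\le w(y_j,m_j)+\varepsilon.$$
Take independent $\varepsilon$-optimal plans for the points $(y_j,m_j)$. If $(Y_\theta,M_\theta)$ lies in the $j$th set, continue after $\theta$ with the $j$th plan, multiplying its speed by $Y_\theta/y_j\le1$. This leaves its duration unchanged and does not increase its cost. The concatenation is a plan of size $y$ with expected utility at least $\mathbb E[w(Y_\theta,M_\theta)]-2\varepsilon$. ∎

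Call $\phi$ a *test function* if $\phi$, $\phi_Y$, $\phi_M$ and $\phi_{MM}$ are continuous. Where $\phi_M>0>\phi_Y$, define
$$\mathcal L\phi:=\frac12\Big(\phi_{MM}+\phi_M\Big(\frac{-\phi_Y}{\phi_M}\Big)^{1/\beta}\Big).$$
Maximizing first over $a$ and then over $b$ shows that
$$\frac{\phi_{MM}}2-\frac{b\,\phi_Y}{2\beta}-\frac{a^p\phi_M}{2\alpha}\le\mathcal L\phi\qquad\text{for }0\le b\le a,\tag{17}$$
with equality if and only if $a=b=(-\phi_Y/\phi_M)^{1/\alpha}$. For an admissible strategy and $Y$ as in Lemma A.2, the drift of $\phi(Y_t,M_t)$ is $R(X_t)$ times the left-hand side of (17).

**Lemma A.8.** *Let $\phi$ be a test function. If $w-\phi$ has a local minimum at a point of $D$, then $\mathcal L\phi\le0$ there. If it has a local maximum, then $\mathcal L\phi\ge0$ there.*

*Proof.* Call the point $(y,m)$, and assume that $\phi=w$ there. By Lemma A.6, $\phi_M$ and $-\phi_Y$ lie in $[c_1,c_2]$ at this point, so $\mathcal L\phi$ is defined nearby.

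At a minimum, apply Lemma A.7(b) with $\theta$ the smaller of $\delta>0$ and the exit time from a small rectangle. This gives $\phi(y,m)\ge\mathbb E[\phi(Y_\theta,M_\theta)]$. Apply Itô's formula, divide by $\delta$ and let $\delta\downarrow0$. The left-hand side of (17) is then nonpositive for every constant $a=b$. Hence $\mathcal L\phi\le0$.

At a maximum, suppose that $\mathcal L\phi(y,m)<0$. After adding $(Y-y)^2+(M-m)^4$ to $\phi$, we find $\eta>0$ and a small rectangle around $(y,m)$ such that $\mathcal L\phi\le0$ on the rectangle and $w\le\phi-\eta$ on its boundary. Take any admissible strategy in the reference market with $\bar v(X_0)=y$ and $M_0=m$. Since $Y_t\to0$, the pair $(Y,M)$ reaches the boundary at a time $\theta<T_0$. By Lemma A.7(a) and (17),
$$\mathbb E[u(M_\infty)]\le\mathbb E[w(Y_\theta,M_\theta)]\le\mathbb E[\phi(Y_\theta,M_\theta)]-\eta\le w(y,m)-\eta.$$
Taking the supremum over strategies yields a contradiction. ∎

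We use the following special case of the Evans-Krylov theory of uniformly parabolic Bellman equations (Krylov (1987), Chapter 6).

**Theorem A.9** (Auxiliary theorem). *Let $0<a_0<a_1$ and*
$$F(z,\omega):=\max_{a_0\le a\le a_1}\Big(\frac{\beta\omega}a-\frac{a^\alpha z}p\Big).$$
*Let $Q=(y_0,y_1)\times(m_0,m_1)$ be a bounded rectangle, and prescribe continuous data on the part of its boundary where $Y=y_0$ or $M\in\{m_0,m_1\}$. Then there is a function $\hat w\in C(\bar Q)$ with these boundary values such that $\hat w_Y$, $\hat w_M$ and $\hat w_{MM}$ are locally Hölder continuous in $Q$ and $\hat w_Y=F(\hat w_M,\hat w_{MM})$.*

*Proof of Theorem 5.2(b).* Continuity was shown in Lemma A.6. Fix a rectangle $Q$ with $\bar Q\subset D$, and let $c_1,c_2$ be as in that lemma. Put $a_0:=(c_1/c_2)^{1/\alpha}$ and $a_1:=(c_2/c_1)^{1/\alpha}$, where we may assume $c_1<c_2$.

The function $F$ is strictly increasing in $\omega$. For $z>0$ and $a\in[a_0,a_1]$, it satisfies $F(z,-za^p)=-za^\alpha$. Take $z=\phi_M$ and $a=(-\phi_Y/\phi_M)^{1/\alpha}$. It follows that at every local extremum of $w-\phi$ in $Q$, the numbers $\mathcal L\phi$ and $F(\phi_M,\phi_{MM})-\phi_Y$ have the same sign.

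Let $\hat w$ be given by Theorem A.9 with boundary data $w$. Suppose that $w>\hat w$ somewhere in $Q$. For small $\varepsilon>0$, put $\phi:=\hat w+\varepsilon/(y_1-Y)$. Then $w-\phi$ has a positive maximum at a point of $Q$. At this point,
$$F(\phi_M,\phi_{MM})-\phi_Y=-\varepsilon/(y_1-Y)^2<0,$$
contradicting Lemma A.8. The same argument with $\hat w-\varepsilon/(y_1-Y)$ excludes $w<\hat w$. Hence $w=\hat w$ on $Q$.

We may now take $\phi=w$ in Lemma A.8 and obtain $\mathcal Lw=0$. This gives $w_{MM}<0$ and (8). The right-hand side of (8) is smooth and strictly increasing in $w_{MM}$ on the region $w_M>0>w_{MM}$. Interior Schauder estimates, applied repeatedly to difference quotients, give $w\in C^\infty(D)$.

We have $w_Y=-\tilde a^\alpha w_M$ and $(\log w_M)_M=-\tilde a^p$. Therefore
$$(\log w_M)_Y=-(\tilde a^\alpha)_M+\tilde a^{2\alpha+1}.$$
Differentiating in $M$ yields (9). Finally, the integral in (10) equals $\log\big(w_M(Y,m_1)/w_M(Y,m_2)\big)$. The concave functions $w(Y,\cdot)$ converge to $u$ as $Y\downarrow0$, so their derivatives converge at points where $u$ is differentiable. This proves (10). ∎

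### A.5 Optimal strategies

*Proof of Theorem 5.2(c).* Let $\xi$ be optimal, and apply Lemma A.2 with $y=\bar v(X_0)$. Let $\theta_j$ be the first time at which $Y\le1/j$ or $|M|\ge j$. Then $\theta_j<T_0$ and $\theta_j\uparrow T_0$. By Lemma A.7(a),
$$w(y,M_0)=\mathbb E[u(M_\infty)]\le\mathbb E[w(Y_{\theta_j},M_{\theta_j})].$$
By (17) and $\mathcal Lw=0$, the process $w(Y,M)$ stopped at $\theta_j$ is a bounded supermartingale. Its drift must therefore vanish. So $a=b=\tilde a(Y,M)$ a.e. on $[0,T_0)$. By Lemma A.2, $\xi$ is tracking up to $T_0$. In particular $Y_t=\bar v(X_t)$, and (11) holds.

To see that $\xi$ is closing, let $\theta$ be the first time after $T_0$ at which $|X|=\delta>0$. On $\{\theta<\infty\}$, we have $\bar v(X_\theta)\ge U$ for a constant $U\in(0,Y^*)$. By Lemmas A.6 and A.7(a), on this event
$$\mathbb E[u(M_\infty)|\mathcal F_\theta]\le w(U,M_\theta)<u(M_\theta).$$
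If $\mathbb P(\theta<\infty)>0$, then $\mathbb E[u(M_\infty)]<\mathbb E[u(M_\theta)]\le\mathbb E[u(M_{T_0})]$, contradicting optimality.

Thus on $[0,T_0)$ the pair $(S,M)$ solves
$$dS=\tilde a(\bar y(S),M)\,dt,\qquad dM=\bar X_S^\top\sigma\,dB-\frac{\tilde a(\bar y(S),M)^p}{2\alpha}R(\bar X_S)\,dt.$$
The coefficients are locally Lipschitz on $[0,\bar T)\times\mathbb R$, and $T_0$ is the lifetime of the solution in this set. The solution is therefore pathwise unique and is an adapted functional of $B$. By (3), $N_t\ge\mathbb E[N_\infty|\mathcal F_t^B]$. Hence the same functional is admissible and optimal on every space carrying $B$. ∎

*Proof of Theorem 5.2(d).* By Lemmas A.2 and A.3, it suffices to treat the reference market. By Lemma A.5, there is a maximizing sequence $(\xi^k)$ of selling strategies on Wiener space, starting from $(x,m)$.

Put $\psi(r):=u(0)-u(-r)$ for $r\ge0$. This function is superlinear by the first Inada condition. For some $z\ge0$,
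$$u(M)\le u(0)+zM^+-\psi(M^-).$$
Since $\mathbb E[M^k_\infty]\le m$, we have $\mathbb E[(M^k_\infty)^+]\le m+\mathbb E[(M^k_\infty)^-]$. Hence
$$\mathbb E\big[\psi((M^k_\infty)^-)\big]\le c+z\,\mathbb E[(M^k_\infty)^-].$$
Consequently, along any such maximizing sequence, $(M^k_\infty)^-$ is uniformly integrable and $\mathbb E[C^k_\infty]\le m+\mathbb E[(M^k_\infty)^-]$ is bounded.

So $(\xi^k)$ is bounded in $L^p(\mathbb P\otimes dt)$. By Mazur's lemma, we may pass to convex combinations that converge strongly to a selling strategy $\xi$. By concavity they still form a maximizing sequence. Since $0\le X^k\le x$, for each finite $t$ we have $N^k_t\to N_t$ in $L^2$ and $M^k_t\to M_t$ in $L^1$.

The variables $(N^k_\infty)^-\le(M^k_\infty)^-+|m|$ are uniformly integrable. Along a subsequence they converge weakly in $L^1$ to some $H$. From $N^k_t\ge-\mathbb E[(N^k_\infty)^-|\mathcal F_t]$ we obtain $N_t\ge-\mathbb E[H|\mathcal F_t]$. Thus $\xi$ is admissible.

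The function $u$ is dominated by an affine function. Fatou's lemma and (3) therefore give
$$\mathbb E[u(M_t)]\ge\limsup_k\mathbb E[u(M^k_t)]\ge\lim_k\mathbb E[u(M^k_\infty)]=V(x,m).$$
Finally, $M_t^+$ is bounded in $L^1$, and $u^+$ grows sublinearly by the second Inada condition. So $(u(M_t)^+)_{t\ge0}$ is uniformly integrable. Letting $t\to\infty$ and using Fatou's lemma again gives $\mathbb E[u(M_\infty)]\ge V(x,m)$. ∎

For part (e), we first show that trading becomes very slow where $u$ is affine.

**Lemma A.10.** *Let $u$ be affine on $(-\infty,\hat m]$. Then $Y^*=\infty$. For every compact set in $(-\infty,\hat m)$ there is a $c$ such that $\tilde a(Y,M)\le cY$ for $M$ in this set and all small $Y$.*

*Proof.* Clearly $\lambda=0$. The slope $z$ of $u$ on the half-line is positive, since otherwise $u$ would be constant. As $u$ is $z$-Lipschitz, $w_M\le z$.

Take an interval $I=(m_0-\ell,m_0+\ell)\subset(-\infty,\hat m)$ and put
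$$\chi(M):=\big(\ell^2-(M-m_0)^2\big)^{-2\alpha}.$$
Then $0<\chi''\le c_1\chi^{1/\beta}$ on $I$. Suppose that $u-w-kY^p\chi$ is positive somewhere on $[0,1]\times I$, for some $k>0$. We know that $u-w\to0$ uniformly on $I$ as $Y\downarrow0$, and that $\chi\to\infty$ at the ends of $I$. So this function attains its maximum in $(0,1]\times I$. At the maximum,
$$-w_Y\ge kpY^\alpha\chi,\qquad-w_{MM}\le kY^p\chi''.$$
By (8), $kpY^\alpha\chi\le z^{1-\beta}(c_1k)^\beta Y^\alpha\chi$, which is false for large $k$. Hence $u-w\le cY^p$ for $Y\le1$, locally uniformly in $M<\hat m$.

With $Y=c_\alpha x^{1+2\beta}$ small, concavity gives
$$-(1+2\beta)Yw_Y=-xV_x(x,M)\le u(M)-V(2x,M)\le cY^p.$$
Also $w_M\to z$ locally uniformly on $(-\infty,\hat m)$ as $Y\downarrow0$. Thus $\tilde a^\alpha=-w_Y/w_M\le cY^\alpha$. ∎

*Proof of Theorem 5.2(e).* Suppose that an optimal strategy exists. By (c) and (6), $Y=\bar v(X)$ satisfies
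$$d\log Y=-\frac{\tilde a(Y,M)}{2\beta Y}R(X)\,dt.$$
On $\{M_\infty<\hat m\}$, Lemma A.10 and $\int_0^\infty R(X)\,dt<\infty$ show that $\log Y_t$ stays bounded as $t\uparrow T_0$. This contradicts $Y_t\to0$. Hence $M_\infty\ge\hat m$ a.s. By (3), $M_t\ge\hat m$ for all $t$. But $M-M_0$ is a time change of the process $W-K$ of a plan, and by Lemma A.4 this process falls below every level with positive probability. ∎

*Proof of Corollary 5.3.* The functions $M\mapsto\min(M-M_0+c,0)$, $c\in\mathbb R$, satisfy the assumptions of Theorem 5.2(e). The infimum is therefore finite and equals the infimum of $\mathrm{CVaR}_q(-G)$ over plans of size $\bar v(X_0)$.

For $r>0$, replace $(W_s,b_s)$ by $(rW_{s/r^2},\,r^{-1/p}b_{s/r^2})$. This multiplies the size of a plan by $r^{1+\beta}$ and its gain by $r$. The formula follows from the positive homogeneity of CVaR.

A strategy attaining the infimum would be optimal for one of the utility functions above, with $c$ the minimizer in the definition of its CVaR. This contradicts Theorem 5.2(e).

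For the last claim, it suffices to show that the smaller class has the same value for each of these utility functions. Stop a plan at $\theta_k:=\zeta\wedge k\wedge\inf\{s:K_s\ge k\}$. On $\{\theta_k<\zeta\}$, finish at constant speed in one more unit of time. By (3) and Lipschitz continuity, expected utility falls by at most a constant times $\mathbb P(\theta_k<\zeta)$, which tends to zero. The new plan has bounded duration and bounded cost. Realize it by Lemma A.3 and project it as in Lemma A.5. The resulting strategy is at least as good. It is $B$-adapted and satisfies $|X|\le|X_0|$, $\mathbb E[\langle N\rangle_\infty]<\infty$ and $\mathbb E[C_\infty^2]<\infty$. ∎

**Remark A.11.** Under the assumptions of Schöneborn (2016), normalize $u(\infty)=0$ and let $\tilde v$ be the reduced value function of that paper. By Proposition A.11 and Lemma A.12 there, $\mathcal L\tilde v=0$ and $u(M)e^{cY}\le\tilde v(Y,M)\le u(M)$. Take a strategy that is admissible in our sense and has finite expected utility. By (17), $\tilde v(Y,M)$ is a local supermartingale up to $T_0$, and by (3) it is of class (D). Hence $w\le\tilde v$. Our class of strategies is the larger one, so $w=\tilde v$.

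### A.6 Necessity of scaling

Let $f$ be as in Theorem 6.1. Then $\nabla f$ is a homeomorphism of $\mathbb R^n$ that fixes $0$, and it is a $C^1$ diffeomorphism of $\mathbb R^n\setminus\{0\}$. Its inverse is the gradient of the convex conjugate $f^*$. Put
$$h(\xi):=\xi^\top\nabla f(\xi)-f(\xi)=f^*(\nabla f(\xi)).$$
For $\xi\ne0$, the function $s\mapsto h(s\xi)$ is positive and strictly increasing on $(0,\infty)$.

**Lemma A.12.** *Problem (4) has a unique minimizer for every $X_0$. For $X_0\ne0$, its portfolio is $C^2$ on $[0,T_0)$, where*
$$\ddot X=D^2f(\xi)^{-1}\Sigma X,\qquad h(\xi)=\tfrac12R(X).\tag{18}$$
*On this interval $\frac d{dt}R(X)<0$, and*
$$\xi_0^\top\Sigma X_0\ge\int_0^{T_0}\xi_t^\top\Sigma\xi_t\,dt.\tag{19}$$
*Every nonzero vector is the initial rate $\xi_0$ of the minimizer for some $X_0\neq0$.*

*Proof.* Existence and uniqueness follow as in Theorem 4.1. Here superlinearity provides weak compactness in $L^1$ on bounded intervals.

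Perturb $\xi$ by bounded functions with integral zero that are supported in $\{t\le T:|\xi_t|\le k\}$. The first-order condition shows that $\pi_t:=\nabla f(\xi_t)$ has a version with $\dot\pi=-\Sigma X$. So $\xi$ is continuous, and $f^*(\pi)-\frac12R(X)$ is constant. The constant is zero, because $J(\xi)<\infty$ forces $(\xi_t,X_t)\to0$ along a sequence of times. Thus $\xi\ne0$ on $[0,T_0)$, and (18) follows.

The function $\varrho:=\frac12R(X)$ satisfies
$$\dot\varrho=-\xi^\top\Sigma X,\qquad\ddot\varrho=\xi^\top\Sigma\xi+(\Sigma X)^\top D^2f(\xi)^{-1}\Sigma X\ge\xi^\top\Sigma\xi>0.$$
If $\dot\varrho$ were nonnegative at some time, $\varrho$ would increase forever afterwards, which is impossible. So $\dot\varrho<0$, and integrating $\ddot\varrho$ gives (19).

The function $\bar v$ is finite and convex. It is also superlinear. Indeed, for every $L$ there is a $c_L$ with $f\ge L|\cdot|-c_L$. For large $|x|$, the running cost is therefore at least $L|\xi|$ until $|X|$ has fallen to $|x|/2$, and so $\bar v(x)\ge L|x|/2$.

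Consequently, every $\pi\in\mathbb R^n$ is a subgradient of $\bar v$ at some $X_0$. Compare the minimizer $X$ for this $X_0$ with the paths $X_t+\varepsilon(1-t)^+\delta$, where $\delta\in\mathbb R^n$. Differentiating at $\varepsilon=0$ gives
$$\pi^\top\delta\le\int_0^1\big(\pi_t+(1-t)\Sigma X_t\big)^\top\delta\,dt=\pi_0^\top\delta.$$
Hence $\pi=\nabla f(\xi_0)$. The last claim follows because $\nabla f$ is a bijection. ∎

**Lemma A.13.** *Fix $\xi\ne0$. For each positive definite $\Sigma$, choose $x_\Sigma$ whose minimizer has initial rate $\xi$. Then the vectors $\Sigma x_\Sigma$ span $\mathbb R^n$.*

*Proof.* Let $d\in\mathbb R^n$ satisfy $d^\top\xi\ne0$. For $\varepsilon\in(0,1]$, put $\Sigma_\varepsilon:=dd^\top+\varepsilon I$ and $x_\varepsilon:=x_{\Sigma_\varepsilon}$. Along the corresponding minimizer, $X_t^\top\Sigma_\varepsilon X_t\le2h(\xi)$. So $|\dot\pi|=|\Sigma_\varepsilon X|$ is bounded uniformly in $\varepsilon$. There is therefore a $t_0>0$, independent of $\varepsilon$, such that $|d^\top\xi_t|\ge|d^\top\xi|/2$ on $[0,t_0]$. By (19),
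$$\xi^\top\Sigma_\varepsilon x_\varepsilon\ge t_0(d^\top\xi)^2/4.$$
On the other hand, $\Sigma_\varepsilon x_\varepsilon=(d^\top x_\varepsilon)d+\varepsilon x_\varepsilon$, where $(d^\top x_\varepsilon)^2\le2h(\xi)$ and $|\varepsilon x_\varepsilon|^2\le2\varepsilon h(\xi)$. Along a sequence $\varepsilon\downarrow0$, the vectors $\Sigma_\varepsilon x_\varepsilon$ thus converge to a nonzero multiple of $d$. The span is closed, so it contains every $d$ with $d^\top\xi\ne0$. ∎

*Proof of Theorem 6.1.* Let $J_A$ be the functional (4) with $A\Sigma$ in place of $\Sigma$. Let $\xi$ be admissible with $\mathbb E[e^{-AM_\infty}]<\infty$, and put $Z:=\exp(-AN-\frac12A^2\langle N\rangle)$. By (3),
$$Z_\theta\le e^{-AN_\theta}\le\mathbb E[e^{-AN_\infty}|\mathcal F_\theta]$$
for all stopping times $\theta$. The variable $e^{-AN_\infty}$ is integrable, so $Z$ is a uniformly integrable martingale. Therefore
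$$\mathbb E[e^{-AM_\infty}]=e^{-AM_0}\,\mathbb E\big[Z_\infty e^{AJ_A(\xi)}\big]\ge e^{-AM_0+A\min J_A}.$$
Equality holds exactly when $\xi$ is a.s. the minimizer of $J_A$. This proves the first statement. We denote the optimal portfolio by $X^A$.

If (i) holds, the time change $t\mapsto A^{1/p}t$ turns $J_1$ into $A^{\beta}J_1$, in the sense that $J_A$ of the time-changed path equals $A^\beta J_1$ of the original one. Hence $X^A_t=X^1_{A^{1/p}t}$, and (ii) follows.

Now assume (ii). Fix $\xi\ne0$ and $\Sigma$, and start from $X_0=x_\Sigma$. The paths $X^A$ and $X^1$ have the same trace, and $R$ decreases along both with nonzero derivative. So $X^A_t=X^1_{\theta(t)}$ near $t=0$, for a $C^2$ function $\theta$ with $s:=\theta'(0)>0$. The initial rate of $X^A$ is $s\xi$, and
$$\ddot X^A_0-s^2\ddot X^1_0\in\mathbb R\xi.$$
By (18), $h(s\xi)=Ah(\xi)$. As $A$ ranges over $(0,\infty)$, so does $s$. Inserting (18) into the last display gives
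$$h(s\xi)\,D^2f(s\xi)^{-1}\eta-s^2h(\xi)\,D^2f(\xi)^{-1}\eta\in\mathbb R\xi\qquad\text{for all }s>0,\tag{20}$$
where $\eta=\Sigma x_\Sigma$. This condition is linear in $\eta$. By Lemma A.13, it holds for every $\eta\in\mathbb R^n$.

First take $\eta=D^2f(\xi)\xi$. Then (20) shows that $D^2f(s\xi)\xi$ is parallel to $D^2f(\xi)\xi$ for all $s$. Integrating in $s$ and using $\nabla f(0)=0$, we see that $\nabla f(s\xi)$ is also parallel to this vector. Hence
$$\nabla f(s\xi)=\varphi(s,\xi)\nabla f(\xi),\qquad\varphi(s,\xi):=\frac{\xi^\top\nabla f(s\xi)}{\xi^\top\nabla f(\xi)}>0,\tag{21}$$
for all $\xi\ne0$ and $s>0$.

Since $n\ge2$, there is a $\delta\ne0$ with $\delta^\top\nabla f(\xi)=0$. Differentiating (21) with respect to $\xi$ in direction $\delta$ gives
$$s\,D^2f(s\xi)\delta=\varphi\,D^2f(\xi)\delta+(\partial_\delta\varphi)\nabla f(\xi).$$
Multiply by $\xi^\top$. Both Hessian terms vanish, because $D^2f(s\xi)\xi$ and $D^2f(\xi)\xi$ are parallel to $\nabla f(\xi)$. So $\partial_\delta\varphi=0$ and $sD^2f(s\xi)\delta=\varphi D^2f(\xi)\delta$.

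Next take $\eta=D^2f(\xi)\delta$ in (20). Since $\delta\notin\mathbb R\xi$, we obtain $h(s\xi)=s\varphi\,h(\xi)$. By (21) and the definition of $h$, this is equivalent to $f(s\xi)=s\varphi f(\xi)$. It follows that
$$s\frac d{ds}\log f(s\xi)=\frac{\xi^\top\nabla f(\xi)}{f(\xi)}=:\nu(\xi)>1.$$
Thus $f(s\xi)=s^{\nu(\xi)}f(\xi)$ and $\varphi=s^{\nu(\xi)-1}$.

The $C^1$ function $\nu$ is constant along rays. Since $\partial_\delta\varphi=0$, its derivative also vanishes in every direction orthogonal to $\nabla f(\xi)$. Together these directions span $\mathbb R^n$. As $\mathbb R^n\setminus\{0\}$ is connected, $\nu$ is constant, and (1) holds with $\alpha=\nu-1$. ∎

## References

- Almgren, Robert, 2003, Optimal execution with nonlinear impact functions and trading-enhanced risk, *Applied Mathematical Finance* 10, 1–18.
- Almgren, Robert, and Neil Chriss, 2001, Optimal execution of portfolio transactions, *Journal of Risk* 3, 5–39.
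- Arnold, Vladimir I., 1989, *Mathematical Methods of Classical Mechanics*, second edition (Springer).
- Khanna, Ajay, and Martin Kulldorff, 1999, A generalization of the mutual fund theorem, *Finance and Stochastics* 3, 167–185.
- Krylov, Nicolai V., 1987, *Nonlinear Elliptic and Parabolic Equations of the Second Order* (Reidel).
- Lazgham, Mourad, 2015, Regularity properties in a state-constrained expected utility maximization problem, arXiv:1510.03079.
- Min, Seungki, Ciamac C. Moallemi, and Costis Maglaras, 2022, Risk-sensitive optimal execution via a conditional value-at-risk objective, arXiv:2201.11962.
- Revuz, Daniel, and Marc Yor, 1999, *Continuous Martingales and Brownian Motion*, third edition (Springer).
- Rockafellar, R. Tyrrell, and Stanislav Uryasev, 2002, Conditional value-at-risk for general loss distributions, *Journal of Banking and Finance* 26, 1443–1471.
- Schied, Alexander, and Torsten Schöneborn, 2009, Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets, *Finance and Stochastics* 13, 181–204.
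- Schied, Alexander, Torsten Schöneborn, and Michael Tehranchi, 2010, Optimal basket liquidation for CARA investors is deterministic, *Applied Mathematical Finance* 17, 471–489.
- Schöneborn, Torsten, 2016, Adaptive basket liquidation, *Finance and Stochastics* 20, 455–493. Statement and equation numbers refer to the preprint of September 2, 2015.
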